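\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{A Square-Root Law for the Communication Cost of\\ Sparse Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsification reduces the uplink traffic of federated edge learning (FEEL), but devices with different data must first agree on which parameters matter. In this work, we determine the cost of this agreement up to logarithmic factors. We consider $N$ devices with nonnegative convex losses on $\mathbb{R}^d$ that are smooth in the $\ell_1$ norm and have a bounded initial value. The goal is an expected loss within $1/K$ of the best model in the unit $\ell_1$ ball, where $K$ lies between a constant and $d$. With identical data, $O(K\log d)$ bits suffice. With arbitrary data, we prove that $\widetilde\Theta(\sqrt{Kd})$ uses of a Gaussian multiple access channel with feedback and fixed power are necessary and sufficient. If the model must fit in $S$ bits, with $S$ at least a polylogarithmic multiple of $K$, the cost is $\widetilde\Theta(Kd/\min\{S,\sqrt{Kd}\})$. Thus a smaller model costs more communication. Orthogonal access costs $N$ times as much, as long as this product is at most $d$. The lower bounds cover all interactive schemes, and hold for noiseless least squares in which one sparse model fits the data of every device. The over-the-air bound holds even if the output may be an arbitrary predictor.
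\end{abstract}

\section{Introduction}

In federated edge learning (FEEL), wireless devices train a common model through repeated exchanges with a base station (BS). The dimension $d$ of the model is often so large that even one uncompressed update is expensive. A basic question is therefore whether the whole training process can be completed with far fewer than $d$ channel uses.

Sparsification is the usual route to this goal. Each device sends a few large entries of its update and stores the rest \cite{stich}. For smooth convex losses, a greedy method needs only $O(K)$ coordinates to come within $1/K$ of the best model in the unit $\ell_1$ ball \cite{ssz}. With independent and identically distributed (i.i.d.) data, such models can be learned with communication logarithmic in $d$ \cite{acharya}. With non-i.i.d. data, however, entries that are large at one device may cancel in the average. Linear sketches can locate the large entries of the average itself \cite{charikar,ivkin}, but only if they carry a substantial share of its energy.

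Over-the-air computation (OAC) lets the channel add the signals of the devices \cite{nazer,amiri}, and so favors a mask that all devices share. Sun, Zhou, Niu and G\"und\"uz \cite{sun}, building on \cite{ozfatura}, aggregate a slowly changing global mask over the air and explore the other coordinates through orthogonal links. They measure cost by the total number of resource blocks, observe that very little exploration is needed, and leave the choice of the sparsity levels open. Their convergence bound depends on the sizes of the masks, and not on how the masks are chosen. It does not say what finding the important coordinates must cost.

Existing lower bounds address different questions. The classical ones concern Euclidean problems or high accuracy, and are at least linear in $d$ \cite{tl}. Those for distributed estimation rest on sampling noise at the devices \cite{bgmnw,lbo}. The bounds in \cite{fan} concern a single aggregation of given sparse vectors. In distributed classification, boosting needs few transmitted examples \cite{balcan,kane}, but one example may take $d$ bits.

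In this paper, we determine the total communication needed to compete with the unit $\ell_1$ ball for smooth convex losses, up to logarithmic factors and with no similarity assumption on the data. For $K$ between a constant and $d$, the answer is $\sqrt{Kd}$ channel uses. Below this size, the size of the model and the communication trade off with product $Kd$. The optimal scheme uses a global mask drawn before training, and performs the exploration over the air. Its principle is simple: if the averaged gradient is spread out, the random mask makes progress, and if it is concentrated, a short sketch finds its large entries.

The main contribution is the converse, which to our knowledge is the first that matches an upper bound in this setting. It uses the gap-$\ell_\infty$ argument of \cite{bjks}, the multiparty inequality of \cite{jayram} as applied in \cite{bgmnw}, and strong data processing \cite{pw}. The alternative between finding large entries and describing many small ones appears, for sparse recovery, in \cite{price}. What we add is a comparison of instances with one and with two perfect features, which handles noiseless labels and arbitrary predictors, and the dependence on the model size and on $N$. The algorithm adapts linear coupling \cite{azo} and accelerated directional search \cite{vgg}. The latter already attains a $\sqrt d$ dependence with directional derivatives under Euclidean smoothness. We need only $\ell_1$ smoothness, and obtain sparse outputs and the full trade-off.

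\section{Masked Descent with Over-the-Air Exploration for FEEL}

We consider $N\ge2$ devices. Device $n$ knows a convex differentiable loss $F_n:\mathbb{R}^d\to[0,\infty)$, and the global loss is $F=\frac1N\sum_nF_n$. We assume
\begin{equation}\label{smooth}
\|\nabla F_n(w)-\nabla F_n(w')\|_\infty\le\|w-w'\|_1,\qquad F(0)\le d .
\end{equation}
The first condition holds for the loss $\frac12\E(\langle w,x\rangle-y)^2$, and for the logistic loss, if every feature has second moment at most one. The second serves only to bound word lengths. The BS must output $\widehat w\in\mathbb{R}^d$ with
\begin{equation}\label{goal}
\E F(\widehat w)\le F^*+\frac1K,\qquad F^*=\min_{\|w\|_1\le1}F(w).
\end{equation}
The output need not lie in the ball. Smoothness $L$, radius $R$ and accuracy $\epsilon$ correspond, after rescaling, to $K=LR^2/\epsilon$.

Local computation and shared randomness are free, and the BS feeds back everything it receives without error. We compare two uplinks.
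\begin{itemize}
\item With \emph{OAC}, each channel use delivers the sum of one real symbol per device and an independent $\mathcal N(0,1)$ noise. Symbols may depend arbitrarily on the local loss and the feedback. Each device has average power at most a fixed $P>0$. The cost is the number of channel uses.
\item With \emph{orthogonal access}, devices send bits one at a time, in an order that may depend on earlier bits. The cost is the worst-case total number of bits.
\end{itemize}
The model has \emph{size} $S$ if, for each value of the shared randomness, it takes at most $2^S$ values. We allow $S=\infty$. Let $C_{\rm air}$ and $C_{\rm orth}$ be the least costs of achieving \eqref{goal} with size $S$ on all instances. Logarithms are natural, and constants in the bounds on $C_{\rm air}$ may depend on $P$.

\begin{theorem}\label{main}
There is an absolute constant $c_0$ such that the following holds. Let $c_0\le K\le d$ and $S\ge c_0K\ln^2(Nd)$, and put
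\[
\Psi=\frac{Kd}{\min\{S,\sqrt{Kd}\}} .
\]
Then
\begin{align*}
\Omega(\Psi/\ln N)&\le C_{\rm air}\le O(\Psi\ln^5(Nd)),\\
\Omega(\min\{d,N\Psi\})&\le C_{\rm orth}\le O(N\Psi\ln^4(Nd)).
\end{align*}
The lower bounds hold for least squares instances in which one $K$-sparse model in the unit $\ell_1$ ball has zero loss at every device. The lower bound on $C_{\rm air}$ holds even if the output may be any function of the features.
\end{theorem}

The upper bounds are attained by Algorithm~\ref{alg}. To \emph{aggregate} a scalar means to learn the average of its local values to within $\Delta$. All parties run the recursion from the aggregated scalars. We write $e_j$ for the $j$-th unit vector, and set
\[
\Lambda=1+\ln(2d),\qquad \beta=6+\frac{12\Lambda d}{m},\qquad \alpha_t=\frac{t}{2\beta},\qquad A_t=\sum_{r=1}^t\alpha_r=\frac{t(t+1)}{4\beta}.
\]

\begin{algorithm}[t]
\caption{Masked Descent with Over-the-Air Exploration}\label{alg}
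\begin{algorithmic}[1]
\State \textbf{Input:} rounds $T$, sketch length $m$, sample count $s$, precision $\Delta$.
\State \textbf{Initialization:} $w_0=\theta_0=0$. Draw the global mask $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,d\}$.
\For{$t=1,\dots,T$}
\State $z_t[j]=-\sinh\theta_{t-1}[j]\big/\sum_l\cosh\theta_{t-1}[l]$ for all $j$.
\State $v_t=(A_{t-1}w_{t-1}+\alpha_tz_t)/A_t$. Write $g_t=\nabla F(v_t)$.
\State Draw shared uniform $\sigma_1,\dots,\sigma_m\in\{\pm1\}^d$. Aggregate each $\langle\sigma_r,g_t\rangle$, obtaining $u_r$.
\State $\widetilde g_t=\frac1m\sum_ru_r\sigma_r$, \ $j_t=\arg\max_j|\widetilde g_t[j]|$, \ $\theta_t=\theta_{t-1}+\alpha_t\widetilde g_t$.
\State Aggregate $g_t[i_t]$ and $g_t[j_t]$, obtaining $\widehat g_t[i_t]$ and $\widehat g_t[j_t]$.
\State $w_t=v_t-\frac12\big(\widehat g_t[i_t]e_{i_t}+\widehat g_t[j_t]e_{j_t}\big)$.
\EndFor
\State $\bar z=\sum_t\alpha_tz_t/A_T$. Draw i.i.d. $\xi_1,\dots,\xi_s\in\{0,\pm e_1,\dots,\pm e_d\}$ with mean $\bar z$.
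\State \textbf{Output:} $\widehat w=w_T-\bar z+\frac1s\sum_r\xi_r$.
\end{algorithmic}
\end{algorithm}

The algorithm has three parts.

\emph{1) Exploration:}
The sketch $\widetilde g_t$ is a noisy estimate of the averaged gradient. The vector $\theta_t$ accumulates these estimates over time, so a coordinate that stays important can be found even if no single sketch reveals it. Note that $\|z_t\|_1\le1$.

\emph{2) Masked Descent:}
By \eqref{smooth}, a step $-\widehat g_t[j]e_j$ from $v_t$ decreases $F$ by at least $g_t[j]\widehat g_t[j]-\widehat g_t[j]^2/2\ge(g_t[j]^2-\Delta^2)/2$. The point $w_t$ averages two such steps. By convexity,
\begin{equation}\label{descent}
\Gamma_t\triangleq F(v_t)-F(w_t)+\Delta^2\ \ge\ \tfrac14\big(g_t[i_t]^2+g_t[j_t]^2+\Delta^2\big).
\end{equation}

\emph{3) Model Sparsification:}
Unrolling the recursion gives $w_T-\bar z=\sum_t(A_t/A_T)(w_t-v_t)$. Hence $\widehat w$ has at most $2T+s$ nonzero entries.

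\section{Quantization and Channel Access}\label{access}

In this section, we implement the aggregations. Suppose that $K\le d$, that $T\Delta^2\le1$, and that $T,m,s,1/\Delta$ are bounded by a fixed polynomial in $d$.

\emph{Quantization:}
A coordinate step and nonnegativity give $\|\nabla F_n(w)\|_\infty^2\le2F_n(w)$, and likewise for $F$. On the unit ball, therefore, $F\le F(0)+\sqrt{2F(0)}+\frac12\le2d+1$. We have $F(v_t)\le\max\{F(z_t),F(w_{t-1})\}$ and $F(w_t)\le F(v_t)+\Delta^2$. So $F(v_t)\le2d+2$ as long as all aggregations are accurate. Every local scalar then has magnitude at most $G=2d\sqrt{N(d+1)}$. A device clips its scalar to $[-G,G]$ and rounds it to a grid of spacing $\Delta$, which gives an integer with $O(\ln(Nd))$ binary digits. With orthogonal access, one aggregation thus costs $O(N\ln(Nd))$ bits.

\emph{Over-the-Air Aggregation:}
For each digit position, every device sends $\sqrt P$ times its digit, repeated $\rho$ times. Averaging and rounding recover the number of ones, except with probability $2e^{-\rho P/8}$. These counts determine the sum of the integers.

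The BS clips each decoded average to $[-G,G]$. Then $\|\widehat w\|_1\le1+TG$ even after decoding errors, so $F(\widehat w)$ and its gradient are always polynomially bounded in $Nd$. With $\rho=O(\ln(Nd))$, errors add at most $1/(4K)$ to the expected loss. One aggregation costs $O(\ln^2(Nd))$ channel uses.

\emph{Model Size:}
By the same polynomial bounds, rounding each nonzero entry of $\widehat w$ to $O(\ln(Nd))$ bits adds at most $1/(4K)$ to the loss. The rounded model has size $O((T+s)\ln(Nd))$.

\section{Convergence Analysis}

In this section, we prove the upper bounds. The following lemma shows that the descent step pays for the noise of the sketch.

\begin{lemma}\label{sketch}
For every $t$ and every fixed $w^*$ with $\|w^*\|_1\le1$,
\[
\tfrac12\E\|\widetilde g_t\|_\infty^2\le\beta\,\E\Gamma_t,\qquad
\E\langle g_t-\widetilde g_t,z_t-w^*\rangle\le2\Delta .
\]
\end{lemma}

\begin{proof}
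Condition on the first $t-1$ rounds, which do not use $i_t$. Let $g'=\frac1m\sum_r\langle\sigma_r,g_t\rangle\sigma_r$. Then $\E g'=g_t$ and $\|g'-\widetilde g_t\|_\infty\le\Delta$, which proves the second claim.

Each entry of $g'-g_t$ is a weighted sum of independent signs, with variance at most $\|g_t\|_2^2/m$. Hoeffding's inequality gives $\Pr\{\|g'-g_t\|_\infty^2>x\}\le2d\exp(-mx/(2\|g_t\|_2^2))$. Integrating,
\[
\E\|g'-g_t\|_\infty^2\le\frac{2\Lambda\|g_t\|_2^2}{m}=\frac{2\Lambda d}{m}\,\E g_t[i_t]^2 .
\]
Also $\|\widetilde g_t\|_\infty=|\widetilde g_t[j_t]|\le|g_t[j_t]|+\|g'-g_t\|_\infty+\Delta$. Hence
\[
\E\|\widetilde g_t\|_\infty^2\le\tfrac{\beta}{2}\,\E\big(g_t[i_t]^2+g_t[j_t]^2+\Delta^2\big),
\]
and \eqref{descent} proves the first claim.
\end{proof}

\begin{theorem}\label{conv}
Under \eqref{smooth}, if every aggregation is accurate to within $\Delta$, Algorithm~\ref{alg} satisfies
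\begin{equation}\label{rate}
\E F(\widehat w)-F^*\le\frac{24\Lambda}{T^2}+\frac{48\Lambda^2d}{mT^2}+\frac2s+2\Delta+T\Delta^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $w^*$ attain $F^*$, and put $\Phi(\theta)=\ln\sum_j2\cosh\theta[j]$. Hoeffding's lemma gives
\[
\Phi(\theta_t)\le\Phi(\theta_{t-1})-\alpha_t\langle\widetilde g_t,z_t\rangle+\tfrac12\alpha_t^2\|\widetilde g_t\|_\infty^2 .
\]
We sum over $t$ and use $\Phi(0)\le\Lambda$, $\Phi(\theta_T)\ge-\langle\theta_T,w^*\rangle$, Lemma~\ref{sketch} and $\beta\alpha_t^2\le A_t$. This yields
\begin{equation}\label{regret}
\sum_t\alpha_t\E\langle g_t,z_t-w^*\rangle\le\Lambda+\sum_tA_t\E\Gamma_t+2\Delta A_T .
\end{equation}
Since $\alpha_t(v_t-z_t)=A_{t-1}(w_{t-1}-v_t)$, convexity gives
\[
\alpha_t(F(v_t)-F^*)\le\alpha_t\langle g_t,v_t-w^*\rangle\le A_{t-1}(F(w_{t-1})-F(v_t))+\alpha_t\langle g_t,z_t-w^*\rangle .
\]
Substituting $F(v_t)=F(w_t)+\Gamma_t-\Delta^2$ and summing, we get
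\[
A_T(F(w_T)-F^*)+\sum_tA_t(\Gamma_t-\Delta^2)\le\sum_t\alpha_t\langle g_t,z_t-w^*\rangle .
\]
By \eqref{regret}, $\E F(w_T)-F^*\le4\beta\Lambda/T^2+2\Delta+T\Delta^2$.

Finally, $\widehat w$ is obtained from $w_T$ by adding $s$ independent zero-mean increments of $\ell_1$ norm at most $2/s$. By \eqref{smooth}, each raises the expected loss by at most $2/s^2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}]
Take
\[
T=\min\Big\{\Big\lfloor\frac{c_1S}{\ln(Nd)}\Big\rfloor,\big\lceil16\Lambda\sqrt{Kd}\big\rceil\Big\},\quad
m=\Big\lceil\frac{400\Lambda^2Kd}{T^2}\Big\rceil,\quad s=\lceil16K\rceil,\quad \Delta=\frac1{32TK}.
\]
For a small constant $c_1$ and a large enough $c_0$, the model has size at most $S$ and $T^2\ge192\Lambda K$. The right side of \eqref{rate} is then at most $1/(2K)$, and Section~\ref{access} adds at most $1/(2K)$. The number of aggregations is $T(m+2)=O(\Lambda^2Kd/T)=O(\Psi\ln^3(Nd))$. Multiplying by the cost of one aggregation gives both bounds.
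\end{proof}

\section{Lower Bounds}

In this section, we show that no scheme does substantially better. We first take $N$ even. The letter $c$ denotes positive absolute constants.

\emph{1) Data Distributions:}
Let $y_n=1$ for $n\le N/2$ and $y_n=-1$ otherwise. Split the coordinates into $k\le d/4$ blocks of size $D=\lfloor d/k\rfloor$, leaving any remainder unused. Fix an integer $B\ge1$. The input of a device is a \emph{level} in $\{0,\dots,B\}$ for each coordinate. Level $\ell$ describes a random sign that equals $+1$ with probability $\cos^2\frac{\pi\ell}{2B}$. Let $X_{n,b}\in\{\pm1\}^D$ have independent entries, drawn according to the levels of device $n$ in block $b$.

A sample of device $n$ picks a uniform block $b$. Its features are $\sqrt kX_{n,b}$ on that block and zero elsewhere, and its label is $y_n/\sqrt k$. Thus each device holds a single class. Every used feature has second moment one, so the squared losses satisfy \eqref{smooth}.

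The levels are drawn from the following independent uniform variables:
\begin{itemize}
\item for each coordinate $j$, a base level $M_j\in\{0,\dots,B-1\}$ and bits $U_{1,j},\dots,U_{N,j}$;
\item for each block $b$, a type $\tau_b\in\{1,2\}$ and an ordered pair $(a_b,a'_b)$ of distinct coordinates in the block.
\end{itemize}
Coordinate $a_b$ is \emph{planted}, and so is $a'_b$ if $\tau_b=2$. At a planted coordinate, device $n$ has level $0$ if $y_n=1$ and level $B$ otherwise, so that the sign equals $y_n$. At any other coordinate $j$, it has level $M_j+U_{n,j}$. The model $\frac1k\sum_be_{a_b}$ has zero loss at every device. We write $V$ for all of these variables except the bits $U$.

For a predictor $h$, let $h_b(X)$ be $\sqrt k$ times its prediction on the features $\sqrt kX$ in block $b$. Its \emph{error} is $2k$ times its expected loss:
\[
\varepsilon=\frac1{Nk}\sum_{n,b}\E\big(h_b(X_{n,b})-y_n\big)^2 .
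\]

The transcript $\Pi$ of a scheme includes the shared randomness and that of the BS, and determines $h$. In a \emph{product scheme}, the density of $\Pi$ given the inputs is a product of $N$ factors, the $n$-th depending only on $\Pi$ and the input of device $n$. Every orthogonal scheme has this form. A scheme has \emph{budgets} $(\cI,\cJ)$ if, for every $B$, the mutual information of the inputs with $\Pi$ is at most $\cI$, and that with $h$ is at most $\cJ$. Then $I(U;\Pi\mid V)\le\cI$ and $I(U;h\mid V)\le\cJ$.

\begin{theorem}\label{any}
Let $N$ be even and $1\le k\le d/4$. If a product scheme with budgets $(\cI,\cJ)$ has error at most $1/8$ for every $B$, then
\[
(\cI+k)(k+\cJ/N)\ge c\,kd .
\]
\end{theorem}

\begin{theorem}\label{linear}
Let $N$ be even and $1\le k\le d/101$. If a product scheme with budgets $(\cI,\cJ)$ outputs a linear predictor with error at most $1/256$ for every $B$, then
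\[
\cI\ge c\min\{d,\,N\sqrt{kd}\}.
\]
\end{theorem}

\emph{2) Hiding a Planted Coordinate:}
Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Total variation distance is at most $H$, and $H^2$ is at most the Kullback--Leibler divergence. The two parts of the next lemma are due to \cite{jayram} and \cite{bjks}, respectively. We include their short proofs.

\begin{lemma}\label{hell}
For $E\subseteq[N]=\{1,\dots,N\}$, let $p_E(\pi)=\prod_n\phi_n(\pi,\mathbf 1\{n\in E\})$ be probability densities. Then
\[
H^2(p_\emptyset,p_{[N]})\le4\sum_nH^2(p_\emptyset,p_{\{n\}}),\qquad
H^2(p_\emptyset,p_E)\le2H^2(p_\emptyset,p_{[N]}).
\]
\end{lemma}

\begin{proof}
For disjoint $E,E'$ we have $p_Ep_{E'}=p_\emptyset p_{E\cup E'}$, so $H(p_E,p_{E'})=H(p_\emptyset,p_{E\cup E'})$. Since $H$ is a Hilbert space distance, any $r$ disjoint sets satisfy $\sum_{i<j}H^2(p_{E_i},p_{E_j})\le r\sum_iH^2(p_\emptyset,p_{E_i})$. For even $r$, a random pairing contains each pair with probability $1/(r-1)$. So some pairing merges the sets while increasing $\sum_iH^2(p_\emptyset,p_{E_i})$ by a factor at most $r/(r-1)$. Start from the singletons, padded with empty sets to a power of two. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$.

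For the second claim, group the factors outside and inside $E$, and write $\sqrt{p_\emptyset}=f_0g_0$ and $\sqrt{p_{[N]}}=f_1g_1$. Then
\[
H^2(p_\emptyset,p_E)+H^2(p_{E^c},p_{[N]})=4-2\int(f_0^2+f_1^2)g_0g_1\le4-4\int f_0f_1g_0g_1=2H^2(p_\emptyset,p_{[N]}).\qedhere
\]
\end{proof}

\begin{lemma}\label{hide}
Let $\Pi'$ be the transcript of a product scheme that may also be told $a_1,\dots,a_k$. Let $\delta_b$ be the total variation distance between the laws of $(\Pi',a'_b)$ given $\tau_b=1$ and given $\tau_b=2$. Then
\[
\frac1k\sum_b\delta_b^2\le\frac{768B^2}{d}\,I(U;\Pi'\mid V).
\]
\end{lemma}

\begin{proof}
Fix $b$. Condition on all of $V$ except $\tau_b$ and $M_{a'_b}$, and write $j=a'_b$. Outside coordinate $j$, the levels have the same law under both types, and are independent across devices. After averaging over them, the density of $\Pi'$ is still a product over the devices, as a function of their levels at $j$. Consider the following laws of $\Pi'$:
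\begin{itemize}
\item $Q_\ell$, when all levels at $j$ equal $\ell$;
\item $\bar Q_\ell$, when they are $\ell+U_{n,j}$;
\item $Q_*$, when $j$ is planted.
\end{itemize}
Type 1 gives the uniform mixture of the $\bar Q_\ell$, and type 2 gives $Q_*$.

Let $\iota_\ell$ be the mutual information between $\Pi'$ and $U_{\cdot,j}=(U_{n,j})_n$ under $\bar Q_\ell$. Fixing the bit $U_{n,j}$ moves $\bar Q_\ell$ by a divergence at most $2I(U_{n,j};\Pi')$. By independence of the bits, these informations sum to at most $\iota_\ell$. The first part of Lemma~\ref{hell} therefore gives
\[
H^2(\bar Q_\ell,Q_\ell)\le8\iota_\ell,\qquad H^2(\bar Q_\ell,Q_{\ell+1})\le8\iota_\ell .
\]
The path $Q_0,\bar Q_0,Q_1,\dots,Q_B$ has length at most $\lambda=2\sum_\ell\sqrt{8\iota_\ell}$. The second part of Lemma~\ref{hell} gives $H(Q_0,Q_*)\le\sqrt2\lambda$. Thus every $\bar Q_\ell$, and by convexity their mixture, has squared distance from $Q_*$ at most
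\[
6\lambda^2\le192B^2\cdot\frac1B\sum_\ell\iota_\ell .
\]
Averaging over the conditioning yields $\delta_b^2\le192B^2I(U_{\cdot,a'_b};\Pi'\mid V,\tau_b=1)$.

Under type 1, $a'_b$ is uniform over $D-1$ coordinates and has no effect on the inputs or on $\Pi'$. Since type 1 has probability $1/2$,
\[
\delta_b^2\le\frac{384B^2}{D-1}\sum_{j\text{ in block }b}I(U_{\cdot,j};\Pi'\mid V).
\]
Now sum over $b$, using the independence of the bits and $k(D-1)\ge d/2$.
\end{proof}

\emph{3) Arbitrary Predictors:}
Let $X^\circ_{n,b}$ be the unplanted entries of a fresh sample $X_{n,b}$, and let $U_{n,b}$ be the bits of device $n$ in block $b$. Given $V$, the law of $X^\circ_{n,b}$ does not depend on $n$. The following strong data processing inequality, which is standard \cite{pw}, will show that a small model cannot use these entries to separate the classes.

\begin{lemma}\label{sdpi}
With $\eta=(\pi/2B)^2$, we have $I(X^\circ_{n,b};h\mid V)\le\eta\,I(U_{n,b};h\mid V)$.
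\end{lemma}

\begin{proof}
Fix $V$. Each entry is the output of a binary channel whose input is one bit of $U_{n,b}$. Let $p,p'$ be its two probabilities of output $+1$, and put $r=qp+(1-q)p'$ for $0<q<1$. By Cauchy--Schwarz, $q(1-q)(\sqrt p+\sqrt{p'})^2\le r$, and likewise for the complements. Hence
\[
\frac{q(1-q)(p-p')^2}{r(1-r)}\le(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2=2-2\cos\frac{\pi}{2B}\le\eta .
\]
So $\eta H_2(q)-H_2(r)$ is concave in $q$, where $H_2$ is the binary entropy. By Jensen's inequality, the input $U_j$ and output $X_j$ satisfy $I(X_j;W)\le\eta I(U_j;W)$ whenever $W$--$U_j$--$X_j$ is a Markov chain. Independence across $j$ now gives
\[
I(X;h)=\sum_jI(X_j;h,X_{<j})\le\sum_jI(X_j;h,U_{<j})\le\eta\sum_jI(U_j;h,U_{<j})\le\eta I(U_{n,b};h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{any}]
Take $B=1+\lfloor54\sqrt{\cJ/(Nk)}\rfloor$, and clip each $h_b$ to $[-1,1]$. Choose a uniform device from each class, and let $X_+,X_-$ be their fresh samples in block $b$.

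Let $\zeta_b$ be the expectation over $V$ of the total variation distance between the conditional laws of $(X_+^\circ,h)$ and $(X_-^\circ,h)$. These laws have the same marginals, so we compare each with the product of the marginals. By independence, $\sum_{n,b}I(U_{n,b};h\mid V)\le\cJ$. Pinsker's inequality and Lemma~\ref{sdpi} give
\begin{equation}\label{zeta}
\frac1k\sum_b\zeta_b\le\frac2{Nk}\sum_{n,b}\sqrt{\tfrac12I(X^\circ_{n,b};h\mid V)}\le\frac\pi B\sqrt{\frac{\cJ}{2Nk}}\le\frac1{24}.
\end{equation}

Extend the scheme as follows. For each block $b$ and each $u\in\{\pm1\}$, each of the two chosen devices draws a fresh sample and overwrites entry $a_b$ by $u$. It then announces a random sign whose mean is $h_b$ of the result. The extended transcript $\Pi'$, which also names the two devices, satisfies the hypothesis of Lemma~\ref{hide}. It has $I(U;\Pi'\mid V)\le\cI+4k\ln2$.

Let $D_b^\tau(u)$ be the expected sign of the positive device minus that of the negative device, given $\tau_b=\tau$. Under type 1, the only planted entry has been overwritten, so $|D_b^1(u)|\le4\zeta_b$. Here one factor 2 comes from the range of $h_b$, and one from conditioning on the type. The signs belong to $\Pi'$, so
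\begin{equation}\label{two}
|D_b^2(u)|\le4\zeta_b+4\delta_b .
\end{equation}

Given $\tau_b=2$, let $G_\pm(u,v)$ be the expectation of $h_b(X_\pm)$ after overwriting entry $a_b$ by $u$ and entry $a'_b$ by $v$. We use three facts:
\begin{itemize}
\item $D_b^2(u)=G_+(u,1)-G_-(u,-1)$, because $a'_b$ is planted;
\item $|G_+(u,v)-G_-(u,v)|\le4\zeta_b$, because both planted entries are overwritten;
\item $G_\pm(u,v)=G_\pm(v,u)$, because exchanging $a_b$ and $a'_b$ leaves the inputs unchanged.
\end{itemize}
Together with \eqref{two}, they give
\[
G_+(1,1)-G_-(-1,-1)=D_b^2(1)+\big[G_-(1,-1)-G_+(1,-1)\big]+D_b^2(-1)\le12\zeta_b+8\delta_b .
\]
The left side is $\E[h_b(X_+)-h_b(X_-)\mid\tau_b=2]$. Its average over $b$ is at least $2-2\sqrt{2\varepsilon}\ge1$. By \eqref{zeta}, the average of $\delta_b$ is at least $1/16$. Lemma~\ref{hide} gives $B^2(\cI+k)\ge cd$, and substituting $B$ proves the theorem.
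\end{proof}

\emph{4) Linear Predictors:}
A linear predictor profits from an unplanted coordinate only through an average over all the devices. This gives the stronger dependence on $N$.

\begin{proof}[Proof of Theorem~\ref{linear}]
Take $B=80+\lfloor8\sqrt{\cI/k}/N\rfloor$, and write $h_b(X)=\sum_jw_jX_j$, the sum being over block $b$. A sign at level $\ell$ has mean $\cos(\pi\ell/B)$ and standard deviation $\varsigma_\ell=\sin(\pi\ell/B)$. At coordinate $j$, let $\mu_j$ be the average over $n$ of $y_n$ times the mean, and let $\nu_j$ be the average of the variances. Let $\widehat\mu_j,\widehat\nu_j$ be their conditional expectations given $(\Pi,V)$. At planted coordinates, $\mu_j=1$ and $\nu_j=0$. By Jensen's inequality,
\begin{equation}\label{risk}
\frac1k\sum_b\E\Big[\Big(1-\sum_{j\text{ in block }b}w_j\widehat\mu_j\Big)^2+\sum_{j\text{ in block }b}w_j^2\widehat\nu_j\Big]\le\varepsilon .
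\end{equation}

Consider an unplanted $j$ with $M_j=\ell$, and put $\varsigma=\max\{\varsigma_\ell,\varsigma_{\ell+1}\}$. The means at the two possible levels differ by $(\varsigma_\ell+\varsigma_{\ell+1})\tan\frac{\pi}{2B}\le4\varsigma/B$. Fix one of these levels with standard deviation $\varsigma$, and let $q_n$ be the probability, given $(\Pi,V)$, that device $n$ has it. Put $\bar q=\frac1N\sum_nq_n$ and $\widetilde q=\frac1N\sum_ny_nq_n$. Since $\sum_ny_n=0$,
\[
|\widehat\mu_j|\le4\varsigma|\widetilde q|/B,\qquad \widehat\nu_j\ge\varsigma^2\bar q,\qquad|\widetilde q|\le\bar q .
\]
Separating the cases $\bar q\ge1/4$ and $\bar q<1/4$ shows that $\widetilde q^{\,2}\le4\bar q\,[\widetilde q^{\,2}+(\bar q-\frac12)^2]$. Therefore
\[
\widehat\mu_j^2\le\widehat\nu_jr_j,\qquad r_j=\frac{64}{B^2}\big[\widetilde q^{\,2}+(\bar q-\tfrac12)^2\big].
\]

In a product scheme, the bits of different devices are independent given $(\Pi,V)$. They are also independent given $V$ alone. Hence $\E[q_nq_{n'}\mid V]=1/4$ for $n\ne n'$, so the variables $q_n-\frac12$ are uncorrelated given $V$. By Pinsker's inequality, each has second moment at most half the information between $U_{n,j}$ and $\Pi$. Summing over devices and unplanted coordinates gives $\E\sum_jr_j\le64\,\cI/(N^2B^2)\le k$. By Cauchy--Schwarz and \eqref{risk},
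\[
\frac1k\,\E\sum_{j\text{ unplanted}}|w_j\widehat\mu_j|\le\sqrt\varepsilon .
\]

Now let $b$ be a uniform block. The last bound and \eqref{risk} give
\[
\E\big[\,|1-w_{a_b}-w_{a'_b}|\ \big|\ \tau_b=2\big]\le4\sqrt\varepsilon\le\tfrac14 .
\]
So $w_{a_b}+w_{a'_b}\ge1/2$ with conditional probability at least $1/2$. By symmetry,
\begin{equation}\label{found}
\Pr\{w_{a'_b}\ge\tfrac14\mid\tau_b=2\}\ge\tfrac14 .
\end{equation}

Under type 1, $a'_b$ is a uniform unplanted coordinate with no effect on the scheme. Thus \eqref{risk} gives $\E[w_{a'_b}^2\nu_{a'_b}\mid\tau_b=1]\le2\varepsilon/(D-1)$. Except with probability $\frac1{10}+\frac2B\le\frac18$, both possible levels at $a'_b$ lie in $[B/20,19B/20]$, and then $\nu_{a'_b}\ge\sin^2\frac{\pi}{20}\ge\frac1{50}$. By Markov's inequality and $D\ge101$,
\[
\Pr\{w_{a'_b}\ge\tfrac14\mid\tau_b=1\}\le\frac18+\frac{1600\,\varepsilon}{D-1}\le\frac3{16}.
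\]
Comparison with \eqref{found} shows that the average of $\delta_b$, for $\Pi'=\Pi$, is at least $1/16$. Lemma~\ref{hide} gives $B^2\cI\ge cd$. Hence $\cI\,(1+\cI/(N^2k))\ge cd$, which proves the theorem.
\end{proof}

\emph{5) Communication Costs:}
It remains to convert information into bits and channel uses.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}]
Let $k=\lfloor c_2K\rfloor$ for a small constant $c_2\le1/768$, and take $c_0\ge1/c_2$. If $N$ is odd, give one device the zero loss. Since $F^*=0$, \eqref{goal} implies $\varepsilon\le3k/K\le1/256$.

An orthogonal scheme of cost $C$ has budgets $(C,S)$. Theorem~\ref{linear} gives $C\ge c\min\{d,N\sqrt{kd}\}\ge ck$. Theorem~\ref{any} then gives $C\ge c\min\{d,Nkd/S\}$. Together, these are $C=\Omega(\min\{d,N\Psi\})$.

For OAC, take the instance for two devices and give each of the two inputs to half of the devices. In every channel use, reveal separately the sum sent by each group plus independent $\mathcal N(0,\frac12)$ noise. These two numbers add up to the channel output, so they simulate the scheme and its feedback. They form a product scheme for two parties. Each group has average power at most $N^2P$, so the Gaussian maximum entropy bound allows the budgets
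\[
\cI=C\ln(1+2N^2P),\qquad \cJ=\min\{S,\cI\}.
\]
By Theorem~\ref{any} and $S\ge k$, we have $\cI+k\ge c\max\{\sqrt{kd},kd/S\}$. For small $c_2$, the term $k$ is at most half of the right side. Hence $C=\Omega(\Psi/\ln N)$, for arbitrary predictors.
\end{proof}

The same argument covers hybrid uplinks such as that of \cite{sun}. Suppose a scheme has $C_1$ OAC uses and $C_2$ orthogonal bits. Revealing each device's symbol with noise of variance $1/N$ gives a product scheme with $\cI=C_2+\frac N2C_1\ln(1+NP)$. Under the hypotheses of Theorem~\ref{main}, it follows that $NC_1\ln N+C_2=\Omega(\min\{d,N\Psi\})$.

The case $k=1$ also determines the worst-case bit cost of learning a finite class.

\begin{corollary}
Two devices hold distributions of labeled examples, and one of $d$ known binary classifiers is correct on both. Then $O(\sqrt d\ln^4d)$ bits suffice for the BS to output a classifier with expected error at most $1/32$ on the equal mixture. For the $d$ coordinate functions on $\{\pm1\}^d$, $\Omega(\sqrt d)$ bits are necessary, whatever the form of the output classifier.
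\end{corollary}

\begin{proof}
Use the $d$ predictions as features, and apply Theorem~\ref{main} to the squared loss with a large constant $K$ and $S=\infty$. The sign of the output errs with probability at most $2/K$. For the converse, apply Theorem~\ref{any} with $k=1$, $N=2$ and $\cJ=\cI$. For a binary classifier, $\varepsilon$ is four times the probability of error.
\end{proof}

\section{Conclusions}

In this work, we have determined, up to logarithmic factors, the over-the-air cost of training to within $1/K$ of the unit $\ell_1$ ball, for smooth convex losses, arbitrary local data and $K$ between a constant and $d$. The cost is $\sqrt{Kd}$ channel uses. For models smaller than this, down to about $K$ bits, it grows in inverse proportion to the model size. A random global mask combined with time-accumulated sketches attains this trade-off, while orthogonal access loses a factor $N$ until its cost reaches $d$. The results assume exact local gradients, noiseless feedback and a channel without fading. Future directions include the logarithmic factors, the least number of rounds, the range $K>d$, and nonconvex losses.

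\end{document}
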